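\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sched}{S_\nu}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\st}{st}

\title{Dimension-Free Contraction and Persistent Dependence\\
in Self-Distilled Masked Diffusion Language Models}
\author{Claude}
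\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion language model that is retrained on its own parallel samples loses dependence among tokens, even if every round of training is exact. Han (2026) showed that near a product distribution one round shrinks the total correlation by an explicit factor $\rho_*^2$, in a neighbourhood that vanishes as the length $L$ grows. Han also conjectured that, when $\rho_*<1$, the total correlation tends to zero from every full-support start. We remove the length from the theorem and disprove the conjecture. For every schedule law and alphabet, the one-round bound holds for relative perturbations $\eps\le1/8$ with error $56\eps^3$, in place of $\eps\le1/(8L)$ and $56L^4\eps^3$, and it has a purely multiplicative form. Under random remasking the loop converges at the linearized rate whenever a norm of the interactions is below an absolute constant; the known radius was exponentially small in $L$. With independent reveal times it suffices that the dependence at each position is weak, so the initial total correlation may grow linearly in $L$. Far from independence, we construct a schedule law on $21$ binary positions with $\rho_*<1$ whose loop has an attracting full-support fixed point with at least two nats of total correlation.
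\end{abstract}

\section{Introduction}\label{sec:intro}

Masked diffusion language models \citep{sahoo,shi,nie} save time by revealing many tokens in one step. Each of these tokens is drawn from its own conditional, without regard to the others, so the output is biased even for a perfect network. Self-distillation \citep{sdtt} trains a model on what its own sampler produces, and repeating it lets the bias accumulate.

\citet{han} isolates this effect by assuming that learning is exact, so that a round of self-distillation applies the sampler $S$ to the current distribution. At a product distribution the derivative of $S$ is diagonal: it multiplies the interaction among a set $B$ of positions by a probability $\rho_B$ \citep[see also][]{li}. Han turns this into a contraction of the total correlation, and into convergence of the loop. Both results deteriorate with the length $L$. The first needs a density within $1/(8L)$ of one and has an error of order $L^4$ times the cube of the perturbation. The second needs a perturbation that is exponentially small in $L$. Beyond that neighbourhood, convergence is conjectured on the evidence of iterations with four and six positions.

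This paper asks how far the contraction extends. The dependence on $L$ turns out to be avoidable, while some restriction on the start is necessary. Our contributions:
\begin{itemize}
\item \emph{One round at any length} (Section~\ref{sec:one}). The contraction theorem remains true when $L$ is deleted from both its hypothesis and its conclusion. Around the product of the marginals, the additive error can be replaced by a small change of the rate.
\item \emph{All rounds} (Section~\ref{sec:all}). For every schedule law with $\rho_*<1$ we give a region of convergence that contains the known one. For random remasking its radius is $1/120$, whatever the length, the step size, the alphabet and the marginals.
\item \emph{Dependence proportional to the length} (Section~\ref{sec:ext}). With independent reveal times, a bound on the dependence at each single position gives convergence at the linearized rate. This covers weakly coupled Ising chains of any length.
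\item \emph{Dependence that never disappears} (Section~\ref{sec:counter}). The global convergence conjecture is false. It fails for an open set of starts and an open set of schedule laws.
\end{itemize}

\section{Setup}\label{sec:setup}

\paragraph{The loop.}
The alphabet $\cX$ is finite and $L\ge2$. Distributions on $\cX^L$ have full support throughout. For an ordered partition $G=(G_1,G_2,\dots)$ of $[L]$, put $V_k=G_1\cup\dots\cup G_k$ and $V_0=\emptyset$. A \emph{schedule law} $\nu$ is a fixed probability distribution on ordered partitions. It defines the sampler
\[
 \Sched(q)=\E_{G\sim\nu}\proj_G(q),\qquad
 \proj_G(q)(x)=\prod_k\prod_{i\in G_k}q(x_i\mid x_{V_{k-1}}).
\]
We study $q_{t+1}=\Sched(q_t)$. Dependence is measured in nats by the total correlation $\TC(q)$, the Kullback--Leibler divergence from $q$ to the product of its marginals.

\paragraph{Two schedule laws.}
\emph{Random remasking} with $n\ge2$ tokens per step, $n\mid L$, cuts a uniform permutation into groups of size $n$. Under \emph{independent reveal times} with $K\ge2$ steps, each position picks its step uniformly from $[K]$, independently of the others, and empty steps are skipped. This is the ancestral sampler of \citet{sahoo} and \citet{shi} with a linear masking schedule.

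\paragraph{Interactions.}
For a product distribution $\mu$ and a function $f$, let $f^V=\E_\mu[f\mid x_V]$. The ANOVA components $f_B$ are defined by $f^V=\sum_{B\subseteq V}f_B$. They are orthogonal in $L^2(\mu)$, whose norm we write $\|\cdot\|_2$. Each $f_B$ is \emph{pure on $B$}: it depends only on $x_B$ and has mean zero in every coordinate of $B$. Let $E_B$ be the event that one element of $B$ is decoded strictly after all the others, and put
\[
 \rho_B=\Prob_\nu(E_B),\qquad \gamma_B=1-\rho_B,\qquad
 \rho_*=\max_{|B|\ge2}\rho_B,\qquad \cT u=\sum_{B\ne\emptyset}\rho_Bu_B .
\]
For random remasking $\rho_*=1-(n-1)/(L-1)$ \citep[Lemma~3.2]{han}. For independent reveal times $\rho_*=1-1/K$ (Lemma~\ref{lem:ties}). We use the counting identity behind Han's linearization: if $F(V)=\sum_{B\subseteq V}F_B$ for arbitrary coefficients $F_B$, then
\begin{equation}\label{eq:count}
 \sum_k\sum_{i\in G_k}\bigl(F(V_{k-1}\cup\{i\})-F(V_{k-1})\bigr)=\sum_{B\neq\emptyset}\ind[E_B]\,F_B .
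\end{equation}
Indeed, $F_B$ appears in the term $(k,i)$ exactly when $i\in B$ and $B\setminus\{i\}\subseteq V_{k-1}$.

\paragraph{What is known.}
Let $q=\mu(1+u)$ with $\|u\|_\infty\le\eps$, and define $R$ by $\Sched(q)=\mu(1+\cT u+R)$. \citet[Thms.~3.1 and~3.3]{han} proves $\|R\|_\infty\le8L^2\eps^2$ for $\eps\le1/(4L)$, and
\begin{equation}\label{eq:han}
 \TC(\Sched(q))\le\rho_*^2\TC(q)+56L^4\eps^3\qquad\text{for }\eps\le1/(8L).
\end{equation}
The convergence theorem \citep[Thm.~B.3]{han} takes for $\mu$ the product of the marginals of the start. If $\underline\mu$ is the smallest marginal probability, one of its hypotheses is
\begin{equation}\label{eq:hanradius}
 \|u\|_2\le\frac{(1-\rho_*)\,(\underline\mu/2)^L}{32L^2(1+4L)} .
\end{equation}

\section{Where the sampler contracts}\label{sec:contract}

\subsection{One round at any length}\label{sec:one}

\begin{theorem}[Dimension-free contraction]\label{thm:one}
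Let $\nu$ be any schedule law, $\mu$ a product distribution, and $q=\mu(1+u)$ a distribution with $\|u\|_\infty\le\eps\le1/8$.
\begin{enumerate}
\item[(a)] $\Sched(q)=\mu(1+\cT u+R)$ with $\|R\|_2\le8\eps\|u\|_2$.
\item[(b)] $\TC(\Sched(q))\le\rho_*^2\TC(q)+56\,\eps\|u\|_2^2$.
\item[(c)] If $\mu$ is the product of the marginals of $q$, then $\TC(\Sched(q))\le(\rho_*+21\eps)^2\,\TC(q)$.
\end{enumerate}
\end{theorem}

Since $\|u\|_2\le\eps$, part (b) is \eqref{eq:han} with every $L$ erased. Part (c) also gives a contraction when $\TC(q)$ is far below $\eps^3$, as happens when the dependence sits on rare events. The factor $\rho_*^2$ is attained as $\eps\to0$ by a single interaction with $\rho_B=\rho_*$.

The norm in (a) cannot be the supremum norm. Take $\mu$ uniform on $\{\pm1\}^L$ with $L$ odd, let $u=\eps\,\mathrm{sign}(\sum_ix_i)$, and decode in one step. Then $u_{\{i\}}=\eps c_Lx_i$ with $c_L$ of order $L^{-1/2}$, and $R(1,\dots,1)=(1+\eps c_L)^L-1-\eps c_LL$ is unbounded in $L$.

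The proof (Appendix~\ref{app:one}) views the density of $\proj_G(q)$ as a product of $L$ martingale factors. Adding up their absolute sizes costs a factor $L$. At every moment, however, the expected sum of their squared future increments is $O(\eps^2)$, and this is enough.

\subsection{Convergence from a neighbourhood of constant size}\label{sec:all}

The last example shows that the hypothesis of Theorem~\ref{thm:one} need not survive a round. To iterate we use the norm
\[
 \|f\|_\mu=\sum_{B\subseteq[L]}3^{|B|}\|f_B\|_\infty ,
\]
and put $\delta(q)=\|q/\mu-1\|_\mu$, where $\mu$ is the product of the marginals of $q$. The schedule law enters through the least $\Lambda\ge1$ such that
\[
 \gamma_{B_1\cup\dots\cup B_r}\le\Lambda\,(\gamma_{B_1}+\dots+\gamma_{B_r})
 \qquad\text{for all $r$ and all sets with }|B_j|\ge2 .
\]
Trivially $\Lambda\le1/(1-\rho_*)$.

\begin{theorem}[Convergence]\label{thm:all}
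Let $\rho_*<1$ and $\delta_t=\delta(q_t)$. If $\delta_0\le1/(20\Lambda)$, then for all $t$
\[
 \delta_{t+1}\le\bigl(\rho_*+4(1-\rho_*)\Lambda\delta_t\bigr)\,\delta_t,\qquad \TC(q_t)\le\delta_t^2,
\]
and $q_t$ converges to a full-support product distribution. If $\rho_*\ge\frac12$, then $\TC(q_t)\le4\delta_0^2\rho_*^{2t}$. For random remasking $\Lambda\le6$, so $\delta_0\le1/120$ suffices for every $L$ and $n$.
\end{theorem}

Condition \eqref{eq:hanradius} implies $\delta_0\le(1-\rho_*)/32$, so the theorem applies to every start for which convergence was known (proofs: Appendix~\ref{app:all}). With two tokens per step, a round removes only a fraction $1/(L-1)$ of a pair interaction. The radius still stays constant, because the nonlinear part of a round is bounded by a small multiple of what the round removes.

\subsection{Dependence proportional to the length}\label{sec:ext}

Both theorems above force $\TC(q)\le1$, whereas a long sequence typically has some dependence at every position. For $|B|\ge2$ let $\kappa_B(x_B)$ be the joint cumulant, under $X\sim q$, of the variables $\ind[X_i=x_i]/\Prob(X_i=x_i)$ with $i\in B$. Define the \emph{dependence per position}
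\[
 \alpha(q)=\max_i\sum_{B\ni i,\ |B|\ge2}3^{|B|}\|\kappa_B\|_\infty .
\]
If independent sequences are concatenated, their total correlations add, while $\alpha$ is the largest of their values.

\begin{theorem}[Weak dependence at every position]\label{thm:ext}
Use independent reveal times with $K\ge2$ steps, and let $\alpha_t=\alpha(q_t)$. If $\alpha_0\le1/(2000K)$, then for every length, every alphabet and all $t$,
\[
 \alpha_{t+1}\le\Bigl(1-\frac1K+514\,\alpha_t\Bigr)\alpha_t,\qquad
 \frac{\TC(q_t)}L\le9\alpha_0^2\Bigl(1-\frac1K\Bigr)^{2t},
\]
and $q_t$ converges to a full-support product distribution.
\end{theorem}

For example, the Ising chain $q\propto\exp(J\sum_{i<L}x_ix_{i+1})$ on $\{\pm1\}^L$ has $\alpha\le22|J|$ when $|J|\le1/800$. The theorem thus applies on an interval of couplings that does not depend on $L$, and there $\TC(q)$ grows linearly in $L$ for $J\ne0$. The iterates are mixtures over schedules and acquire interactions of all orders. We control them by a cluster expansion (Appendix~\ref{app:ext}). The expansion loses a small exponential factor in $|B|$, and the exponential decay of $\rho_B$ pays for it.

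\section{Where the sampler keeps dependence}\label{sec:counter}

\citet[Sec.~3.1 and App.~C]{han} conjectures that $\TC(q_t)\to0$ for every schedule law with $\rho_*<1$ and every full-support start.

\begin{theorem}[An attractor with dependence]\label{thm:counter}
Let $L=21$ and $\cX=\{\pm1\}$. There are a schedule law $\nu_0$, a number $\eps_0\in(0,1)$ and a nonempty open set $\mathcal O$ of full-support distributions with the following property. Let $\TV(\nu,\nu_0)\le\eps_0$, let $0\le\lambda\le\eps_0$, and let $p$ be any distribution. Then the loop $q_{t+1}=\lambda p+(1-\lambda)\Sched(q_t)$ has a full-support fixed point that attracts every $q_0\in\mathcal O$ at a geometric rate, and
\[
 \TC(q_t)\ge2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{corollary}[The conjecture is false]
Let $\nu$ follow $\nu_0$ with probability $1-\eps_0$, and random remasking with $n=3$ otherwise. Then $\rho_*\le1-\eps_0/10<1$. Yet without real data ($\lambda=0$), $\TC(q_t)$ stays at least $2$ from every start in $\mathcal O$.
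\end{corollary}

By Theorem~\ref{thm:all}, the same loop sends all weakly dependent starts to products. Its limit therefore depends on the start in a qualitative way.

\paragraph{The construction.}
Three positions are \emph{hubs}. Each pair $a<b$ of hubs has six \emph{leaves} $\ell$, four with sign $\sigma_\ell=+1$ and two with sign $\sigma_\ell=-1$. Put
\begin{equation}\label{eq:qstar}
 q^*(x)\propto\exp\Bigl(J\sum_{a<b}\ \sum_{\ell\text{ leaf of }\{a,b\}}x_\ell\,(x_a+\sigma_\ell x_b)\Bigr),
 \qquad J>0,\quad\cosh^2(2J)=z_0,
\end{equation}
where $z_0$ is the root in $(\frac52,3)$ of $P(z)=z^5-3z^4+z^3+1$. List all statements $x_i\perp x_j\mid x_A$ that hold under $q^*$. To each one attach a schedule that decodes $A$ one position at a time, then $\{i,j\}$ together, and then the rest one at a time. Let $\nu_0$ be uniform on these schedules. Every one of them reproduces $q^*$.

\paragraph{Why it attracts.}
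At $q^*$ the derivative of each of these schedules is an orthogonal projection. Their average has norm below one unless some direction preserves all the listed statements to first order. We show that there is no such direction. The leaves of opposite signs force a perturbation to respect the symmetries of the model, and the equation $P(z_0)=0$ produces one more independence that pins the strength $J$. So $q^*$ cannot be weakened, nor its marginals moved, without breaking an independence that $\nu_0$ restores. A strict contraction then survives small changes of the schedule law (Appendix~\ref{app:counter}).

\section{Related work}

\paragraph{Parallel decoding near independence.}
The loop, the bound \eqref{eq:han} and the conjecture are due to \citet{han}. \citet{li} find the factors $\rho_B$ independently, compute them for both schedule laws above, and use them to correct the conditionals. They treat a single pass, and their finite-radius guarantee for the corrected sampler depends on the length.

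\paragraph{Nonlinear recombination.}
Recombination dynamics replace a distribution by an average of products of its marginals on random blocks. They preserve single-site marginals and increase entropy, and under a nondegeneracy condition they converge to a product from every start \citep{cs,cll}. Theorem~\ref{thm:counter} shows that this global behaviour is lost when the factors are conditioned on earlier groups.

\paragraph{Tools.}
Appendix~\ref{app:one} uses standard estimates for martingales of bounded mean oscillation \citep{garsia}. Appendix~\ref{app:ext} combines the tree bound of \citet{penrose}, a convergence condition of the type of \citet{kp}, and the count of trees with marked edges that \citet{fmn} use for cumulants. In Appendix~\ref{app:counter}, summing out leaves is the decoration transformation \citep{fisher}, and the equation for $J$ is modelled on renormalization on hierarchical lattices \citep{bo}. Local linear convergence of averaged projections is a familiar principle \citep{llm}.

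\section{Limitations and conclusion}

\paragraph{Limitations.}
Learning is exact throughout, and Section~\ref{sec:contract} treats the loop without real data. The constants are not optimized, and Theorem~\ref{thm:ext} does not reach the couplings in Han's experiments. It also does not cover groups of a fixed size. The schedule law of Theorem~\ref{thm:counter} is built for the purpose, and we give no numerical value of $\eps_0$. Whether random remasking alone converges from every full-support start remains open.

\paragraph{Conclusion.}
The linearized rate of self-distillation is valid in regions whose radius does not shrink with the length. The condition $\rho_*<1$, however, decides only the local behaviour: a sampler that damps every weak interaction can still maintain a strongly dependent distribution forever.

\appendix

\section{One round: proof for Section~\ref{sec:one}}\label{app:one}

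Auxiliary notation is local to each appendix. Here expectations over $x$ are under $\mu$, and $s=\|u\|_2$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{The martingale.} Fix $G$ and relabel the positions so that its groups are consecutive intervals, in increasing order. Let $\cF_i$ be generated by $x_1,\dots,x_i$. For $i\in G_k$ put
\[
 a_i=u^{V_{k-1}\cup\{i\}}-u^{V_{k-1}},\qquad d_i=\frac{a_i}{1+u^{V_{k-1}}} .
\]
Both are martingale differences for $(\cF_i)$, and $|a_i|\le2\eps$, $|d_i|\le\frac87|a_i|$, $|d_i-a_i|\le\frac87\eps|a_i|$. Let $\Psi_i=\prod_{j\le i}(1+d_j)$ and $D_i=\sum_{j\le i}a_j$. Since $q(x_i\mid x_{V_{k-1}})=\mu_i(x_i)(1+d_i)$, we have $\proj_G(q)=\mu\Psi_L$. By \eqref{eq:count}, $D_L=\sum_B\ind[E_B]u_B$. Hence $\E_\nu D_L=\cT u$ and $\sum_i\E a_i^2=\|D_L\|_2^2\le s^2$.

\emph{The remaining variance.} Given $x_{V_{k-1}}$, the $a_i$ with $i\in G_k$ are the singleton ANOVA components of $u^{V_k}-u^{V_{k-1}}$, viewed as a function of $x_{G_k}$. Apply Bessel's inequality in each group, and use the orthogonality of the increments of $(u^{V_k})_k$. For all $k\ge0$ this gives
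\[
 \E\Bigl[\sum_{j\notin V_k}a_j^2\Bigm|x_{V_k}\Bigr]\le\mathrm{Var}(u\mid x_{V_k})\le\eps^2 .
\]
Now let $i\in G_k$. For $j\in G_k$ with $j>i$ we have $\E[a_j^2\mid\cF_i]=\E[a_j^2\mid x_{V_{k-1}}]$, so these terms sum to at most $\eps^2$. The later groups contribute at most $\eps^2$ by the tower property. Thus
\begin{equation}\label{eq:bmo}
 \E\Bigl[\sum_{j>i}a_j^2\Bigm|\cF_i\Bigr]\le2\eps^2 .
\end{equation}
Let $(N_i)$ be a martingale with $N_0=0$, and $A_i=\max_{j\le i}N_j^2$. By \eqref{eq:bmo} and Doob's $L^2$ inequality,
\begin{equation}\label{eq:carleson}
 \E\sum_jN_{j-1}^2a_j^2\le\E\sum_i(A_i-A_{i-1})\sum_{j>i}a_j^2\le2\eps^2\,\E A_L\le8\eps^2\|N_L\|_2^2 .
\end{equation}

\emph{Part (a).} We have $\Psi_L-1-\sum_id_i=\sum_i(\Psi_{i-1}-1)d_i$, a sum of orthogonal terms. Taking $N=\Psi-1$ in \eqref{eq:carleson}, and using $\frac87\sqrt8<3.25$,
\[
 \Bigl\|\Psi_L-1-\sum_id_i\Bigr\|_2\le3.25\,\eps\,\|\Psi_L-1\|_2 .
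\]
Since $\|\sum_id_i\|_2\le\frac87s$ and $\eps\le\frac18$, it follows that $\|\Psi_L-1\|_2\le1.93s$. Also $\|\sum_i(d_i-a_i)\|_2\le\frac87\eps s$. Together these give $\|\Psi_L-1-D_L\|_2\le7.5\eps s$. Averaging over $G$ yields $\|R\|_2\le7.5\eps s$.

\emph{A fourth moment.} Write $D_L^2=2\sum_iD_{i-1}a_i+\sum_ia_i^2$. By \eqref{eq:carleson}, $\|\sum_iD_{i-1}a_i\|_2\le\sqrt8\eps s$. By \eqref{eq:bmo},
\[
 \E\Bigl(\sum_ia_i^2\Bigr)^2=\E\sum_ia_i^2\Bigl(a_i^2+2\sum_{j>i}a_j^2\Bigr)\le8\eps^2s^2 .
\]
So $\|D_L^2\|_2\le3\sqrt8\eps s$. As $(\cT u)^2\le\E_\nu D_L^2$, we get $\|(\cT u)^2\|_2\le8.5\eps s$.

\emph{The divergence of the output.} Let $\psi(z)=(1+z)\log(1+z)-z$, so that $\KL(\mu(1+v)\,\|\,\mu)=\E\psi(v)$. For $z\ge-1$,
\begin{equation}\label{eq:psi}
 z^2-\tfrac13z_+^3\le2\psi(z)\le z^2+z_-^3 .
\end{equation}
For $z\ge0$ this follows from $1-z\le\psi''(z)\le1$, and for $z<0$ from $\psi(z)=\sum_{j\ge2}|z|^j/(j(j-1))$. Take $v=\cT u+R\ge-1$. The function $z\mapsto\min(1,z_-)^2$ is $2$-Lipschitz, so $v_-^2\le(\cT u)^2+2|R|$ and $\|v_-^2\|_2\le23.5\eps s$. By Cauchy--Schwarz, $\E v_-^3\le23.5\eps s\|v\|_2$. Therefore
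\begin{equation}\label{eq:kl}
 2\KL(\Sched(q)\,\|\,\mu)\le(\|v\|_2+11.75\eps s)^2\le(\|\cT u\|_2+20\eps s)^2 .
\end{equation}
For a distribution $r$ with marginals $r_i$, let $M(r)=\sum_i\KL(r_i\,\|\,\mu_i)$. Then $\TC(r)=\KL(r\,\|\,\mu)-M(r)$.

\emph{Part (c).} Here $u$ has no singleton components, so $\|\cT u\|_2\le\rho_*s$. By \eqref{eq:psi}, $2\TC(q)\ge(1-\eps/3)s^2$. Now use \eqref{eq:kl}, $M\ge0$ and
\[
 (\rho_*+20\eps)(1-\eps/3)^{-1/2}\le(\rho_*+20\eps)(1+\eps/5)\le\rho_*+21\eps .
\]

\emph{Part (b).} Let $s_1^2=\sum_i\|u_{\{i\}}\|_2^2$ and $s_2^2=s^2-s_1^2$. Since $|u_{\{i\}}|\le\eps$, \eqref{eq:psi} gives
\[
 (1-\eps/3)s_1^2\le2M(q)\le(1+\eps)s_1^2,\qquad 2\TC(q)\ge s_2^2-\tfrac43\eps s^2 .
\]
The $i$-th marginal of $\Sched(q)$ is $\mu_i(1+u_{\{i\}}+R_{\{i\}})$. By the convexity of $\psi$ and Cauchy--Schwarz,
\[
 M(\Sched(q))-M(q)\ge\sum_i\E\bigl[R_{\{i\}}\log(1+u_{\{i\}})\bigr]\ge-\tfrac87s\|R\|_2\ge-9\eps s^2 .
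\]
The right side of \eqref{eq:kl} is at most $s_1^2+\rho_*^2s_2^2+90\eps s^2$. Hence
\[
 2\TC(\Sched(q))\le\rho_*^2s_2^2+\bigl(90+18+\tfrac13\bigr)\eps s^2\le2\rho_*^2\TC(q)+110\,\eps s^2 .\qedhere
\]
\end{proof}

\section{All rounds: proofs for Section~\ref{sec:all}}\label{app:all}

\begin{lemma}[Products]\label{lem:product}
Let $f_j$ be pure on $B_j$ for $j=1,\dots,r$. Let $O$ be the set of positions that lie in exactly one $B_j$, and $O'$ the set of those that lie in several. Then
$\|\prod_jf_j\|_\mu\le3^{|O|}7^{|O'|}\prod_j\|f_j\|_\infty$.
In particular $\|fg\|_\mu\le\|f\|_\mu\|g\|_\mu$ for all $f$ and $g$.
\end{lemma}

\begin{proof}
The product has mean zero in each coordinate of $O$. Its components therefore sit on the sets $O\cup C$ with $C\subseteq O'$. Such a component is obtained by centring in the coordinates of $C$ and averaging over those of $O'\setminus C$. This multiplies the supremum norm by at most $2^{|C|}$, and $\sum_C6^{|C|}=7^{|O'|}$. The last claim follows by expanding $f$ and $g$, since $7\le3^2$.
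\end{proof}

\begin{lemma}[Random remasking]\label{lem:lambda}
For random remasking, $\Lambda\le6$.
\end{lemma}

\begin{proof}
Let $\pi=(n-1)/(L-1)$ and $|B|=k\ge2$. The ranks of $B$ in the permutation form a uniform $k$-subset of $[L]$, and $E_B$ fails exactly when the two largest ranks share a group. Their difference is then at most $n-1$. This difference has the law of the smallest rank, because the spacings of a uniform subset are exchangeable. So $\gamma_B\le k(n-1)/L\le k\pi$.

For a lower bound, condition on the largest rank $m$, and let $j\in\{0,\dots,n-1\}$ be the number of ranks below $m$ in its group. The other $k-1$ elements avoid these $j$ ranks with probability at most $e^{-j(k-1)/(L-1)}$. By concavity,
\[
 1-e^{-j(k-1)/(L-1)}\ge\frac j{n-1}\bigl(1-e^{-(k-1)\pi}\bigr).
\]
The probability of $m$ is proportional to $\binom{m-1}{k-1}$, which is nondecreasing in $m$. Hence $\E j\ge(n-1)/2$ and $\gamma_B\ge\frac12(1-e^{-k\pi/2})$. With $y=\pi\sum_l|B_l|$, subadditivity and concavity give
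\[
 \sum_l\gamma_{B_l}\ge\tfrac12(1-e^{-y/2})\ge\tfrac16\min(1,y)\ge\tfrac16\gamma_{B_1\cup\dots\cup B_r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $q=\mu(1+u)$, with $\mu$ the product of its marginals and $\delta=\|u\|_\mu\le1/(20\Lambda)$. Only components with $|B|\ge2$ occur in $u$. Put
\[
 D=\sum_B\gamma_B\|u_B\|_\mu,\qquad\beta=\frac\delta{1-\delta}\le\frac{20}{19}\delta .
\]
Then $\|\cT u\|_\mu=\delta-D$ and $(1-\rho_*)\delta\le D\le\delta$.

\emph{An exact formula.} Expanding the logarithm gives $\log(1+u^V)=\sum_{B\subseteq V}\varphi(B)$, where
\[
 \varphi(B)=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{B_1\cup\dots\cup B_r=B}u_{B_1}\cdots u_{B_r}.
\]
Apply \eqref{eq:count} to $F(V)=\log(1+u^V)$. The left side is $\log(\proj_G(q)/\mu)$, so
\[
 \proj_G(q)=\mu\,(1+u)\,e^{-Z_G},\qquad Z_G=\sum_{|B|\ge2}(1-\ind[E_B])\,\varphi(B).
\]
Consequently
\[
 R=-\sum_B\gamma_B\bigl(\varphi(B)-u_B\bigr)-u\,\E_\nu Z_G+(1+u)\,\E_\nu\bigl[e^{-Z_G}-1+Z_G\bigr].
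\]

\emph{The remainder.} By Lemma~\ref{lem:product} and the definition of $\Lambda$,
\[
 \sum_B\gamma_B\|\varphi(B)-u_B\|_\mu\le\sum_{r\ge2}\frac1r\,\Lambda\,rD\,\delta^{r-1}=\Lambda\beta D .
\]
Thus $\E_\nu\|Z_G\|_\mu\le(1+\Lambda\beta)D\le\frac{20}{19}D$. Moreover $\|Z_G\|_\mu\le\sum_r\delta^r/r\le\beta\le\frac1{19}$ for every $G$. On $[0,\frac1{19}]$ we have $(1+\delta)(e^z-1-z)\le0.56z^2$. Therefore
\[
 \eta:=\|R\|_\mu\le\Lambda\beta D+(\delta+0.56\beta)\tfrac{20}{19}D\le3\Lambda\delta D .
\]
In particular $\eta\le0.15D<0.01$.

\emph{The new marginals.} They are $\mu_i'=\mu_i(1+m_i)$ with $m_i=R_{\{i\}}$, and $\sum_i3\|m_i\|_\infty\le\eta$. Let $\mu'$ be their product. Then $\Sched(q)-\mu'=\mu f$, where
\[
 f=\cT u+\Bigl(R-\sum_im_i\Bigr)-\Bigl(\prod_i(1+m_i)-1-\sum_im_i\Bigr),
 \qquad\|f\|_\mu\le\delta-D+\eta+\eta^2\le\delta .
\]
For each component $f_B$ under $\mu$,
\[
 \frac{\mu f_B}{\mu'}=\frac{f_B}{\prod_{i\in B}(1+m_i)}\prod_{i\notin B}\Bigl(1-\frac{m_i}{1+m_i}\Bigr).
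\]
Under $\mu'$, the first factor is pure on $B$ and $m_i/(1+m_i)$ is pure on $\{i\}$. Hence
\[
 \|\mu f/\mu'\|_{\mu'}\le\|f\|_\mu\prod_i\Bigl(1+\frac{3\|m_i\|_\infty}{1-\|m_i\|_\infty}\Bigr)\le(1+2\eta)\|f\|_\mu .
\]
So $\delta(\Sched(q))\le\delta-D+1.11\eta\le\delta-(1-4\Lambda\delta)D$. With $D\ge(1-\rho_*)\delta$ this is the stated recursion.

\emph{Iteration.} By induction $\delta_t\le(1-0.8(1-\rho_*))^t\delta_0$. The relative changes of the marginals are then summable, so the marginals converge to positive limits. The density of $q_t$ with respect to the product of its marginals is within $\delta_t$ of one. This gives the convergence of $q_t$, and $\TC(q_t)\le\delta_t^2$ because $\KL\le\chi^2$. Finally $\sum_t4(1-\rho_*)\Lambda\delta_t\le5\Lambda\delta_0\le\frac14$. For $\rho_*\ge\frac12$ the recursion thus gives $\delta_t\le e^{1/2}\delta_0\rho_*^t$. The last claim is Lemma~\ref{lem:lambda}.
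\end{proof}

\paragraph{Comparison with \eqref{eq:hanradius}.}
We have $u_B(x_B)=\E_{X\sim\mu}[u_B(X_B)\prod_{i\in B}(\ind[X_i=x_i]/\mu_i(x_i)-1)]$, so $\|u_B\|_\infty\le(1/\underline\mu-1)^{|B|/2}\|u_B\|_2$. Cauchy--Schwarz over $B$ gives $\|u\|_\mu\le(9/\underline\mu-8)^{L/2}\|u\|_2$. Since $(9/\underline\mu-8)(\underline\mu/2)^2<1$, condition \eqref{eq:hanradius} implies $\delta_0\le(1-\rho_*)/32\le1/(20\Lambda)$.

\section{Dependence per position: proofs for Section~\ref{sec:ext}}\label{app:ext}

\subsection{Ties under independent reveal times}

Here $\rho_B$ and $\gamma_B$ depend only on $k=|B|$, and we write $\rho_k$ and $\gamma_k$.

\begin{lemma}\label{lem:ties}
For $k\ge0$, the probability that at most one of $k$ given positions picks step $K$ is at most $2e^{-k/(2K)}$. For $k\ge2$,
\[
 \rho_k\le2e^{-k/(2K)},\qquad\gamma_k\ge\gamma_2=1/K,\qquad ke^{-k/(16K)}\le8K\gamma_k .
\]
\end{lemma}

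\begin{proof}
If $Y$ of the positions pick step $K$, then $\Prob(Y\le1)\le2\,\E2^{-Y}=2(1-\frac1{2K})^k$. The event $E_B$ implies $Y\le1$, which bounds $\rho_k$.

Let $c$ and $c'$ count the elements of $B$ in the last and the second-to-last step that meet $B$. For monotonicity we use the deletion argument in the proof of \citet[Lemma~3.2]{han}. Deleting a uniform element from a set of size $k+1$ gives
\[
 (k+1)\rho_k=k\Prob(c=1)+\Prob(c=c'=1)+2\Prob(c=2).
\]
Hence $(k+1)(\rho_k-\rho_{k+1})=2\Prob(c=2)-\Prob(c=1,c'\ge2)$. Given the two steps and $c+c'=m\ge3$, the probabilities of $c=1$ and $c=2$ are in the ratio $m:\binom m2$, which is at most one. So $\rho_{k+1}\le\rho_k$.

Now let $|B|=k$. Given that the last step meeting $B$ is $b$, the count $c$ is binomial with parameters $k$ and $1/b$, conditioned to be positive. Thus $\gamma_k\ge\Prob(c=2)\ge\frac{k-1}{2K}\Prob(c=1)\ge\frac k{4K}(1-\gamma_k)$, that is, $k\le(4K+k)\gamma_k$. Finally $(4K+k)e^{-k/(16K)}\le16e^{-3/4}K\le8K$.
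\end{proof}

\subsection{Cumulants of a connected expansion}

Fix a product $\mu$ and define $f*g=\sum_{B\cap C=\emptyset}f_Bg_C$. This product is commutative and associative, and $\|f*g\|_\mu\le\|f\|_\mu\|g\|_\mu$. It equals $fg$ when $f$ and $g$ depend on disjoint sets of positions. Functions of mean zero are nilpotent for $*$. So if $g$ has mean one, its logarithm $\log_*g$ is a polynomial in $g-1$.

If $g=r/\mu$ for a distribution $r$, then $g_B(x_B)=\E_r\prod_{i\in B}(\ind[X_i=x_i]/\mu_i(x_i)-1)$. The identity $g=\exp_*(\log_*g)$ writes $g_B$ as a sum over partitions of $B$, and is the moment--cumulant formula. Therefore
\begin{equation}\label{eq:cum}
 (\log_*g)_{\{i\}}=\frac{r_i}{\mu_i}-1,\qquad
 (\log_*g)_B(x_B)=\frac{\mathrm{cum}_r(\ind[X_i=x_i]:i\in B)}{\prod_{i\in B}\mu_i(x_i)}\quad(|B|\ge2).
\end{equation}

We identify a tuple $\bB=(B_1,\dots,B_r)$ of nonempty sets with the graph on $[r]$ that joins $j\ne l$ when $B_j\cap B_l\neq\emptyset$. Let $\st(\bB)$ be its number of spanning trees, and $\omega(\bB)$ the sum of $(-1)^{\#\text{edges}}$ over its connected spanning subgraphs. We use the Mayer expansion and Penrose's bound \citep[see][Sec.~2.2]{ss}. As formal series in commuting variables $\zeta_B$,
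\begin{equation}\label{eq:mayer}
 \log\sum_{\mathcal D}\prod_{B\in\mathcal D}\zeta_B=\sum_{r\ge1}\frac1{r!}\sum_{\bB}\omega(\bB)\prod_{j=1}^r\zeta_{B_j},
 \qquad\text{and}\qquad|\omega(\bB)|\le\st(\bB).
\end{equation}
Here $\mathcal D$ runs over all families of pairwise disjoint nonempty sets, including the empty family.

For a partition $\cP$ of $[r]$, let $\bB_I$ be the subtuple on a block $I$, and $\bB/\cP$ the tuple of the unions $\bigcup\bB_I$. Then
\begin{equation}\label{eq:trees}
 \sum_{\cP}\st(\bB/\cP)\prod_{I\in\cP}\st(\bB_I)\le2^{r-1}\st(\bB).
\end{equation}
To see this, lift each edge of a tree of $\bB/\cP$ to an edge of $\bB$, mark it, and add the trees inside the blocks. The result is a spanning tree with some edges marked, and it determines $\cP$ and all the trees used.

\begin{lemma}[Logarithm of a connected expansion]\label{lem:log}
Let $F(z)$ be a function on $\cX^L$ of mean one that is rational in $z$, regular at $z=0$ and $z=1$, and has the Taylor series $1+\sum_{r\ge1}\frac{z^r}{r!}\sum_{\bB}M(\bB)$. Suppose that $M(\bB)$ is symmetric in the entries of $\bB$, depends only on the positions in $\bigcup\bB$, and factorizes over the connected components of $\bB$. Suppose also that, for numbers $y_B,a,b\ge0$,
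\[
 \|M(\bB)\|_\mu\le\st(\bB)\prod_jy_{B_j}\quad\text{for connected }\bB,
 \qquad\max_i\sum_{B\ni i}2y_Be^{(a+b)|B|}\le a .
\]
Then $N=\log_*F(1)-\sum_BM(B)$ satisfies, for every $i$,
\[
 \sum_{C\ni i}(3e^b)^{|C|}\|N_C\|_\infty\le\sum_{B\ni i}2y_Be^{b|B|}\bigl(e^{a|B|}-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $\zeta_A$ be the part of the series that comes from connected tuples with union $A$. Splitting tuples into components gives $F=\sum_{\mathcal D}\prod_{A\in\mathcal D}\zeta_A$ as a formal series. The factors depend on disjoint positions, so the products may be read as $*$-products. Apply \eqref{eq:mayer} with the product $*$ and substitute for $\zeta_A$:
\[
 \log_*F(z)=\sum_{r\ge1}\frac{z^r}{r!}\sum_{\bB}\widetilde M(\bB),\qquad
 \widetilde M(\bB)=\sum_{\cP}\omega(\bB/\cP)\prod^{*}_{I\in\cP}M(\bB_I),
\]
where $\cP$ runs over partitions into connected blocks. The term $\widetilde M(\bB)$ depends only on the positions in $\bigcup\bB$, and $\widetilde M(B)=M(B)$. Put $Y_B=2y_Be^{b|B|}$. By \eqref{eq:mayer} and \eqref{eq:trees},
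\[
 \sum_C(3e^b)^{|C|}\|\widetilde M(\bB)_C\|_\infty\le\st(\bB)\prod_jY_{B_j}.
\]

Let $T(B)=\sum_{m\ge0}\frac1{m!}\sum_{B_1,\dots,B_m}\st(B,B_1,\dots,B_m)\prod_{j=1}^mY_{B_j}$. Let $T_d(B)$ be the part from trees of depth at most $d$ when rooted at $B$. Removing the root gives
\[
 T_0(B)=1,\qquad T_{d+1}(B)=\exp\Bigl(\sum_{C:\,C\cap B\ne\emptyset}Y_CT_d(C)\Bigr).
\]
By induction $T_d(B)\le e^{a|B|}$, so $T(B)\le e^{a|B|}$. A tuple that contributes to a component $C\ni i$ has an entry containing $i$. By symmetry we may take it to be the first entry, at the cost of a factor $r$. The terms with $r\ge2$ therefore contribute at most $\sum_{B\ni i}Y_B(T(B)-1)$, which is at most the stated bound.

It remains to justify setting $z=1$. We have shown that the series of each component $C\ne\emptyset$ converges absolutely for $|z|\le1$. It is the Taylor series of $(\log_*F(z))_C$, a rational function that is regular at $1$. The two agree on the open disc, and at $z=1$ by continuity.
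\end{proof}

\subsection{One round and its iteration}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Let $\mu$ be the product of the marginals of $q$, and suppose $\alpha=\alpha(q)\le1/(2000K)$. By \eqref{eq:cum}, $\log_*(q/\mu)=\kappa:=\sum_{|B|\ge2}\kappa_B$. Put $w_B=3^{|B|}\|\kappa_B\|_\infty$, with $\kappa_B=0$ for singletons.

\emph{Expanding the sampler.} Let $g_z=\exp_*(z\kappa)$. Since the $\kappa_B$ are pure, $g_z^V=\sum_{\mathcal D}\prod_{B\in\mathcal D}z\kappa_B$, the sum being over disjoint families of subsets of $V$. Define
\[
 F(z)=\E_\nu\prod_k\prod_{i\in G_k}g_z^{V_{k-1}\cup\{i\}}\big/g_z^{V_{k-1}} .
\]
This is rational in $z$, with $F(0)=1$ and $F(1)=\Sched(q)/\mu$. It has mean one, because the factor $(k,i)$ has mean one in $x_i$. Expand $\log g_z^V$ pointwise by \eqref{eq:mayer} and apply \eqref{eq:count}. For a fixed $G$, the logarithm of the product is
\[
 \sum_{r\ge1}\frac{z^r}{r!}\sum_{\bB}\omega(\bB)\,\ind[E_{\bigcup\bB}]\prod_j\kappa_{B_j}.
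\]
Exponentiating and averaging, $F$ has a series as in Lemma~\ref{lem:log}, with
\[
 M(\bB)=\prod_j\kappa_{B_j}\cdot\sum_{\cP}\Prob_\nu\Bigl(\bigcap_{I\in\cP}E_{\bigcup\bB_I}\Bigr)\prod_{I\in\cP}\omega(\bB_I),
 \qquad M(B)=\rho_B\kappa_B .
\]
Only partitions into connected blocks contribute. The event $E_A$ depends only on the reveal times in $A$, and these times are independent. So $M$ factorizes over components.

\emph{Bounding the coefficients.} Take $O$ and $O'$ as in Lemma~\ref{lem:product}. On the intersection of events above, each set $B_j\cap O$ has at most one position at step $K$. These sets are disjoint, so by Lemma~\ref{lem:ties} the probability is at most $2^re^{-|O|/(2K)}$. Since $7\le9e^{-1/4}\le9e^{-1/(2K)}$ and $|O|+2|O'|\le\sum_j|B_j|$,
\[
 3^{|O|}\,7^{|O'|}\,e^{-|O|/(2K)}\le\prod_j\bigl(3e^{-1/(4K)}\bigr)^{|B_j|}.
\]
For connected $\bB$ we have $\st(\bB/\cP)\ge1$, so \eqref{eq:mayer} and \eqref{eq:trees} give $\sum_\cP\prod_I|\omega(\bB_I)|\le2^{r-1}\st(\bB)$. Hence Lemma~\ref{lem:log} applies with
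\[
 y_B=4w_Be^{-|B|/(4K)},\qquad a=8\alpha\le\frac1{16K},\qquad b=\frac1{8K}.
\]
It gives $\log_*(\Sched(q)/\mu)=\sum_B\rho_B\kappa_B+N$. By $e^y-1\le ye^y$ and Lemma~\ref{lem:ties},
\begin{equation}\label{eq:N}
 \sum_{C\ni i}(3e^b)^{|C|}\|N_C\|_\infty\le64\alpha\sum_{B\ni i}w_B|B|e^{-|B|/(16K)}\le512\,\alpha K\sum_{B\ni i}\gamma_Bw_B .
\end{equation}

\emph{The new marginals.} By \eqref{eq:cum} they are $\mu_i(1+N_{\{i\}})$, and \eqref{eq:N} gives $\|N_{\{i\}}\|_\infty\le\frac{512}3K\alpha^2\le\alpha/10$. Normalizing the cumulant on $B$ by the new marginals multiplies it by at most $e^{\alpha|B|/8}\le e^{b|B|}$. The weights $w'_B$ of $\Sched(q)$ thus satisfy
\[
 w'_B\le e^{\alpha|B|/8}\rho_Bw_B+(3e^b)^{|B|}\|N_B\|_\infty .
\]
By Lemma~\ref{lem:ties}, $\rho_k(e^{\alpha k/8}-1)\le\frac\alpha4ke^{-k/(16K)}\le2\alpha K\gamma_k$. With \eqref{eq:N} and $\gamma_B\ge1/K$ we obtain
\[
 \sum_{B\ni i}w_B'\le\sum_{B\ni i}w_B\bigl(1-(1-514\alpha K)\gamma_B\bigr)\le\Bigl(1-\frac1K+514\alpha\Bigr)\alpha .
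\]

\emph{Iteration.} By induction $\alpha_t\le(1-0.74/K)^t\alpha_0$. Thus $\sum_t514\alpha_t/(1-1/K)\le1$, and the recursion gives $\alpha_t\le3\alpha_0(1-1/K)^t$. The relative changes of the marginals are summable, so the marginals converge to positive limits.

Finally let $g=q/\mu$. For $i\notin V$,
\[
 g^{V\cup\{i\}}=g^V+\sum_{B:\ i\in B\subseteq V\cup\{i\}}\kappa_B\,g^{V\setminus B}.
\]
Induction on $|V|$ gives $|g^{V\cup\{i\}}/g^V-1|\le\alpha$, because the bound for smaller sets implies $g^{V\setminus B}/g^V\le(1-\alpha)^{-|B|}\le3^{|B|}$. So every conditional $q(x_i\mid x_V)$ is within a factor $1\pm\alpha$ of the marginal. The chain rule and $\KL\le\chi^2$ give $\TC(q)\le L\alpha^2$. Applying this to $q_t$ completes the proof.
\end{proof}

\paragraph{The Ising chain.}
Let $\theta=\tanh J$ with $|J|\le1/800$. The marginals are uniform, and $q/\mu=F(1)$ for $F(z)=\prod_{i<L}(1+z\theta x_ix_{i+1})$, which has mean one. Here $M(\bB)$ is the product of the terms $\theta x_ix_{i+1}$ if the entries of $\bB$ are distinct edges, and is zero otherwise. Lemma~\ref{lem:log} applies with $y_B=9|\theta|$ on edges, $y_B=0$ elsewhere, $a=40|\theta|$ and $b=0$, since $36e^{0.1}\le40$. It gives $\alpha\le18|\theta|+36|\theta|(e^{0.1}-1)\le22|J|$.

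\section{The attractor: proofs for Section~\ref{sec:counter}}\label{app:counter}

We have $P(\frac52)<0<P(3)$, and $P'(z)=z^2(5z^2-12z+3)>0$ for $z\ge\frac52$. So $z_0$ is well defined and $P'(z_0)>0$. Put $\theta=\tanh2J$ and $\beta=\frac12\log\cosh2J$, so that $z_0=e^{4\beta}$. For a pair $a<b$ of hubs let $e_\pm=(x_a\pm x_b)/2$. These take values in $\{-1,0,1\}$, and $e_+e_-=0$.

Under $q^*$ the leaves are independent given the hubs, and a leaf of sign $\sigma$ has conditional mean $\theta e_\sigma$. Summing it out adds $\sigma\beta x_ax_b$ to the exponent in \eqref{eq:qstar}, up to a constant. The hubs therefore form a ferromagnetic triangle with coupling $2\beta$. Let $r=\E[x_ax_b]\in(0,1)$ and $p_\sigma=\E e_\sigma^2=(1+\sigma r)/2$. Pinsker's inequality and $\theta^2=1-1/z_0>\frac35$ give
\begin{equation}\label{eq:tcstar}
 \TC(q^*)\ge\sum_\ell I(x_\ell;\text{hubs})\ge\frac{\theta^2}2\cdot3(4p_++2p_-)>2.7 .
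\end{equation}

\subsection{The derivative at the fixed point}

Let $G$ be the schedule attached to a statement $x_i\perp x_j\mid x_A$ of $q^*$. Write $Ai$ for $A\cup\{i\}$, and so on. For every $q$,
\[
 \proj_G(q)(x)=q(x)\,\frac{q(x_{Ai})\,q(x_{Aj})}{q(x_A)\,q(x_{Aij})}.
\]
Let $\Pi_V$ be conditional expectation given $x_V$ under $q^*$, and let $u$ have mean zero under $q^*$. The derivative of $\proj_G$ at $q^*$ in the direction $q^*u$ is $q^*(u-Q_Gu)$, where
\[
 Q_G=\Pi_{Aij}-\Pi_{Ai}-\Pi_{Aj}+\Pi_A .
\]
The conditional independence gives $\Pi_{Ai}\Pi_{Aj}=\Pi_{Aj}\Pi_{Ai}=\Pi_A$. So $Q_G$ is the product of the commuting orthogonal projections $\Pi_{Aij}-\Pi_{Ai}$ and $\Pi_{Aij}-\Pi_{Aj}$, and is itself an orthogonal projection in $L^2(q^*)$. The equation $Q_Gu=0$ says that the statement remains true to first order along any smooth curve through $q^*$ with tangent $q^*u$.

\begin{proposition}[Rigidity]\label{prop:rigid}
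If $u$ has mean zero and $Q_Gu=0$ for all $G$ in the support of $\nu_0$, then $u=0$.
\end{proposition}

\begin{proof}
(1) \emph{Reduction to Ising models.} Positions $i,j$ that are not adjacent in the hub--leaf graph are independent given all others. Then $Q_Gu=0$ writes $u$ as a function free of $x_i$ plus a function free of $x_j$. So no monomial in the multilinear expansion of $u$ contains both. The graph has no triangle, which leaves only a constant, single spins and edges. Hence $q^*u$ is the tangent of a smooth curve of Ising models on the same graph, with varying couplings and fields. Dots denote derivatives along this curve at $q^*$, and $m_i=\E x_i$. We show that all parameters have derivative zero.

Write the terms that contain a leaf $\ell$ of sign $\sigma$ as $x_\ell(2J_\ell e_\sigma+t_\ell e_{-\sigma}+h_\ell)$. At $q^*$ we have $J_\ell=J$ and $t_\ell=h_\ell=0$. The conditional mean $f_\ell$ of the leaf is the hyperbolic tangent of the bracket. Summing the leaf out adds $g_\ell$, the $\log\cosh$ of the bracket, to the exponent. Thus
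\begin{equation}\label{eq:leaf}
 \dot f_\ell=(1-\theta^2e_\sigma^2)\bigl(2\dot J_\ell e_\sigma+\dot t_\ell e_{-\sigma}+\dot h_\ell\bigr),\qquad
 \dot g_\ell=\theta\dot J_\ell(1+\sigma x_ax_b)+\theta\dot h_\ell\,e_\sigma .
\end{equation}

(2) \emph{Leaves of opposite signs.} Let $\ell_1,\dots,\ell_k$, $k\ge1$, be distinct leaves of the same pair as $\ell$, with sign $-\sigma$. At $q^*$ the product $f_\ell\prod_jf_{\ell_j}$ vanishes identically and $m_\ell=0$. So $x_\ell$ is uncorrelated with every product of such leaves, and hence independent of them jointly. This is the conjunction of the statements $x_\ell\perp x_{\ell_j}\mid x_{\ell_1},\dots,x_{\ell_{j-1}}$, so it holds to first order along the curve.

Differentiate $\mathrm{Cov}(x_\ell,\prod_jx_{\ell_j})=\E[f_\ell\prod_jf_{\ell_j}]-m_\ell\,\E\prod_jf_{\ell_j}$. The change in the law of the hubs does not affect the first term, whose integrand vanishes at $q^*$. Using \eqref{eq:leaf} and $\E e_\pm=0$, and dividing by $\theta^k$, we get
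\[
 p_{-\sigma}\dot t_\ell+p_\sigma\dot t_{\ell_1}=0\quad(k=1),\qquad
 p_{-\sigma}(\dot h_\ell-\dot m_\ell)=0\quad(k=2),\qquad
 p_{-\sigma}\dot t_\ell=0\quad(k=3).
\]
The case $k=3$ applies to the negative leaves, and then $k=1$ gives $\dot t_\ell=0$ for all leaves. The case $k=2$ applies to every leaf. By \eqref{eq:leaf}, $\dot m_\ell=\frac\theta2(\dot m_a+\sigma\dot m_b)+(1-\theta^2p_\sigma)\dot h_\ell$. So $\dot h_\ell=\dot m_\ell$ becomes
\begin{equation}\label{eq:field}
 \theta\dot h_\ell=\frac{\dot m_a+\sigma\dot m_b}{1+\sigma r}.
\end{equation}

(3) \emph{One coupling for each pair.} Let $\ell,\ell'$ be leaves of $\{a,b\}$ with opposite signs. Condition on all positions other than $a,b,\ell,\ell'$, and sum out the two leaves. Their couplings $\beta$ and $-\beta$ cancel, so $x_a$ and $x_b$ are conditionally independent. By \eqref{eq:leaf}, the first-order condition is $\dot J_\ell=\dot J_{\ell'}$. To first order, then, all six leaves share one value $J_{ab}$. Put $\beta_{ab}=\frac12\log\cosh2J_{ab}$, so that $\dot\beta_{ab}=\theta\dot J_{ab}$.

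(4) \emph{The independence that pins $J$.} Now let $(a,b,c)$ be any ordering of the hubs. Choose a negative leaf $\ell$ of $\{a,b\}$ and a negative leaf $w$ of $\{a,c\}$. Condition on $w$ and on the five leaves of $\{a,b\}$ other than $\ell$. Sum out all the remaining leaves. Up to second-order terms, the couplings on $ab$, $ac$ and $bc$ are then $-\beta_{ab}$, $3\beta_{ac}$ and $2\beta_{bc}$. The field at $c$ is $\eta\pm J_{ac}$, with the sign set by $x_w$. Here $\eta$ collects the field of $c$ itself and those from the summed leaves, and $\eta=0$ at $q^*$.

Summing out $x_c$ leaves the following coefficient of $x_ax_b$, whatever the fields at $a$ and $b$:
\begin{equation}\label{eq:W}
 -\beta_{ab}+W(3\beta_{ac},\,2\beta_{bc},\,J_{ac}\pm\eta),\qquad
 W(y,y',h)=\frac14\log\frac{\cosh2h+\cosh2(y+y')}{\cosh2h+\cosh2(y-y')} .
\end{equation}
We used that $W$ is even in $h$. If $\eta=0$ and all three pairs have the same value of $J$, with $z=e^{4\beta}=\cosh^22J$, this coefficient equals
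\begin{equation}\label{eq:poly}
 \frac14\log\frac{z^5+2z^3+1}{z^3(3z+1)}=\frac14\log\Bigl(1+\frac{P(z)}{z^3(3z+1)}\Bigr).
\end{equation}
It vanishes at $z_0$. So under $q^*$, $x_a$ and $x_b$ are independent given these six leaves, and \eqref{eq:W} must have derivative zero for both signs.

At $(3\beta,2\beta,J)$ we have $\partial_hW\ne0$, since $\beta,J>0$. Subtracting the two conditions gives $\dot\eta=0$. Adding them gives
\[
 \dot\beta_{ab}=C_1\dot\beta_{ac}+C_2\dot\beta_{bc},
\]
with constants that do not depend on the ordering. The number $C_1+C_2-1$ is the derivative of \eqref{eq:poly} with respect to $\beta$, and it is positive because $P'(z_0)>0$. Average with the equation for $(b,a,c)$:
\[
 \dot\beta_{ab}=\tfrac12(C_1+C_2)(\dot\beta_{ac}+\dot\beta_{bc}).
\]
The $3\times3$ matrix on the right has eigenvalues $C_1+C_2>1$ and $-\frac12(C_1+C_2)<0$. Neither equals one, so every $\dot\beta_{ab}$ and every $\dot J_\ell$ vanishes.

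(5) \emph{The fields.} The marginal law of the hubs is an Ising model; let $H_c$ be its field at $c$. It differs from $\eta$ only by the contribution of $w$. By \eqref{eq:leaf} and \eqref{eq:field}, $\dot g_w=(\dot m_a-\dot m_c)(x_a-x_c)/(2(1-r))$. Since $\dot\eta=0$,
\[
 \dot H_c=\frac{\dot m_c-\dot m_a}{2(1-r)}\qquad\text{for all hubs }a\neq c .
\]
Comparing the two choices of $a$, for each $c$, shows that the three $\dot m_a$ are equal. Hence all $\dot H_c$ vanish. The couplings of the hub marginal also have derivative zero, so $\dot m_a=0$ for every hub. Now \eqref{eq:field} gives $\dot h_\ell=0$, so $\dot g_\ell=0$ for every leaf. The original field at each hub $c$ then has derivative $\dot H_c=0$. All parameters are stationary, and $u=0$.
\end{proof}

\subsection{Attraction and persistence}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Measure distances by $\|(q-q')/q^*\|_{L^2(q^*)}$. The map $S_{\nu_0}$ fixes $q^*$, and its derivative acts on functions of mean zero as $I-\E_{\nu_0}Q_G$. This operator is self-adjoint, with spectrum in $[0,1]$. An eigenvector $u$ with eigenvalue one would satisfy $\E_{\nu_0}\|Q_Gu\|^2=0$, which Proposition~\ref{prop:rigid} excludes. So the derivative has norm less than one.

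By continuity and \eqref{eq:tcstar}, there are $c<1$ and a closed ball $\mathcal B$ of radius $d>0$ around $q^*$ with three properties: its points have full support, they satisfy $\TC\ge2$, and the derivative of $S_{\nu_0}$ has norm at most $c$ on $\mathcal B$. There are finitely many maps $\proj_G$, each smooth on $\mathcal B$. Hence $\Phi(q)=\lambda p+(1-\lambda)\Sched(q)$ and its derivative differ from those of $S_{\nu_0}$ by $O(\eps_0)$ on $\mathcal B$, uniformly in $\nu$, $\lambda$ and $p$.

For small $\eps_0$, the map $\Phi$ is therefore $\frac{1+c}2$-Lipschitz on $\mathcal B$ and moves $q^*$ by at most $\frac{1-c}2d$. It thus maps $\mathcal B$ into itself and is a contraction there. Banach's fixed point theorem gives the claim, with $\mathcal O$ the interior of $\mathcal B$.
\end{proof}

\end{document}
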